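\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Inefficiency of Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brandl, Huang, and Jain (2026) study a planner who uses disclosure and transfers to speed up sequential social learning. For tail-regular signals with exponent at least one, they prove that the expected number of incorrect actions is infinite unless the planner keeps offering nearly maximal transfers. We give a short proof by coupling the two states. If learning were efficient without such offers, a run in which the agents settle on the correct action could be reproduced in the opposite state. The proof uses only Bayes' rule and the first Borel--Cantelli lemma, and it never computes the planner's belief. Since it needs no more than an upper bound on the tails, it also establishes an extension that the authors conjectured, which covers Gaussian signals.
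\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Why is it so hard to make rational agents learn quickly from one another? In the sequential model of \citet{Banerjee} and \citet{BHW}, learning is called \emph{efficient} if the expected number of incorrect actions is finite. \citet*{BHJ}, henceforth BHJ, add a planner who controls what each agent is told about the past and who may subsidize either action. Their main theorem concerns private beliefs whose tails are of order $q^\alpha$ with $\alpha\geq1$. It says that learning can be efficient only if, almost surely, the subsidies on offer come arbitrarily close to the entire payoff from a correct action, infinitely often.

We give a simpler proof of this theorem. Suppose that learning is efficient and the state is high. Then the doubt left by the planner's messages is summable over agents. Now hand each agent, along with her actual message, a fresh private signal drawn as if the state were low. Strong signals are rare, so only finitely many agents would switch to the low action, unless subsidies for it approach the maximum. Without such subsidies, we can therefore replace all signals after some date by low-state signals and leave every action unchanged. But a signal sequence that differs from a low-state sequence in finitely many places can also occur in the low state, where efficiency rules out a herd on the high action.

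The complete argument takes about a page. It gives the full almost-sure statement of BHJ, for all disclosure policies and transfer schemes in their model. It uses neither symmetry nor a lower bound on the tails, and so it also proves the conjecture in their concluding section that the theorem extends to all distributions with thinner tails.

\subsection*{Related Literature}
The model and the theorem are due to BHJ, whose proof is the only earlier one we know. It bounds the movement of the planner's log-likelihood ratio. This requires two-sided estimates of the conditional signal distributions (their Lemma~3), asymptotic expansions of the two possible belief updates (Lemma~4), and a bound on the expected absolute update in three ranges of cutoffs (Lemma~2). A comparison of the agents' mistakes with the planner's, followed by Fatou's lemma, completes their proof. We need none of these steps. We do keep the idea of their Lemma~1, that one private signal lowers the mistake probability by at most a constant factor. Our Lemma~\ref{lem:mistake} is a variant of it, which we prove directly.

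Without a planner, \citet{SS} show that agents eventually act correctly when signals are unbounded. \citet{HMT} study the speed of this convergence, and \citet{RV} introduce the efficiency criterion and characterize when it holds.

It is a familiar idea that an incorrect herd can last forever if the probabilities of overturning it are summable. \citet{ABMPT} apply it to misspecified agents, along the deterministic belief path of an immediate herd. \citet[Theorem~1]{DOT} use a Borel--Cantelli argument of the same kind to rule out almost-sure learning when likelihood ratios are bounded. Carrying an event from one state to another by a change of measure is also standard, for instance in the bandit lower bound of \citet{LR}. Our contribution is a coupling that brings these ideas to bear on arbitrary disclosure policies, where no explicit belief path is available. The proof invokes no result from any of these papers.

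\section{Model}\label{sec:model}

\subsection{Setup}
We work in the model of BHJ. The state $\theta\in\{h,\ell\}$ is drawn uniformly. We write $\PP_h,\PP_\ell$ and $\EE_h,\EE_\ell$ for probabilities and expectations conditional on it. Agents $t=1,2,\ldots$ act in turn, and agent $t$ earns one if her action $a_t\in\{h,\ell\}$ equals $\theta$ and zero otherwise. Her private signal is identified with the belief it induces, so that $q_t=\PP[\theta=h\mid q_t]$. Given the state, the signals $q=(q_t)_t$ are i.i.d.\ with distribution function $F_h$ or $F_\ell$. Let $F=\frac12(F_h+F_\ell)$.

\subsubsection*{Thin Tails}
BHJ assume that $F$ is continuous, symmetric around $1/2$, and \emph{tail-regular} with some exponent $\alpha$, meaning that $F(x)=\Theta(x^\alpha)$ as $x\to0$. Their theorem is about the case $\alpha\geq1$. We assume only that signals have \emph{thin tails}: for some $C<\infty$,
\begin{equation}\label{eq:thin}
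\PP[q_t\leq x]\leq Cx
\quad\text{and}\quad
\PP[1-q_t\leq x]\leq Cx
\qquad\text{for all }x\geq0.
\end{equation}
Their assumptions imply \eqref{eq:thin}. The first bound holds near zero because $x^\alpha\leq x$, it holds away from zero once $C$ is large, and the second follows by symmetry.

Taking $x=0$ in \eqref{eq:thin} shows that we may regard signals as lying in $(0,1)$. By Bayes' rule,
\begin{equation}\label{eq:density}
\frac{dF_h}{dF_\ell}(x)=\frac{x}{1-x}\in(0,\infty),
\end{equation}
so the two conditional signal distributions have the same null sets.

\subsubsection*{Efficiency Criterion}
The number of mistakes is $W=\sum_{t}\one(a_t\neq\theta)$, and learning is \emph{efficient} if $\EE[W]<\infty$. In that case $W$ is almost surely finite in each state.

\subsection{Planner's Intervention}
The planner sees past actions and his own past messages, but not the state or the signals.

\subsubsection*{Information Disclosure}
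The planner sends agent $t$ a possibly random message. As with signals, the message is identified with the \emph{social belief} it induces, so that $\nu_t=\PP[\theta=h\mid\nu_t]$. We collect all of the planner's randomization in a variable $u$ that is independent of $(\theta,q)$. A disclosure policy is then a sequence of measurable maps $\sigma_t$ with\footnote{Every randomized policy has this form. Let $u=(u_t)_t$ be i.i.d.\ uniform, and draw the message at date $t$ by applying the quantile function of its prescribed distribution to $u_t$. By induction, everything the planner knows at date $t$ is a function of $u$ and the earlier actions.}
\begin{equation}\label{eq:message}
\nu_t=\sigma_t(u,a_1,\ldots,a_{t-1}).
\end{equation}

\subsubsection*{Transfers}
A transfer scheme is a sequence of measurable maps $\tau_t\colon[0,1]\to\mathbb R$ with $|\tau_t(\nu)|<1$ for $\nu\in(0,1)$. Agent $t$ is offered the amount $|\tau_t(\nu_t)|$ for choosing $h$ if $\tau_t(\nu_t)>0$, and for choosing $\ell$ if $\tau_t(\nu_t)<0$. The \emph{budget} of the scheme is $\sum_t\EE[|\tau_t(\nu_t)|]$.

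\subsection{Agents' Decisions Under Intervention}
Agent $t$ observes $\nu_t$ and $q_t$. Since $\nu_t$ is a function of $(u,q_1,\ldots,q_{t-1})$, the two are independent given the state. Her posterior is therefore $p_t=\PP[\theta=h\mid\nu_t,q_t]=p(\nu_t,q_t)$, where
\begin{equation}\label{eq:bayes}
1-p(\nu,x)=\frac{(1-\nu)(1-x)}{\nu x+(1-\nu)(1-x)}.
\end{equation}
She maximizes her expected payoff, including the transfer, so
\begin{equation}\label{eq:action}
a_t=h\quad\Longleftrightarrow\quad p(\nu_t,q_t)\geq\tfrac12\bigl(1-\tau_t(\nu_t)\bigr).
\end{equation}
The direction in which ties are broken will play no role.

Finally, $\PP_h[\nu_t=0]=\PP_\ell[\nu_t=1]=0$. Both events depend only on $u$ and finitely many signals, so by \eqref{eq:density} both are null in either state. Hence $|\tau_t(\nu_t)|<1$ almost surely.

\section{Results}\label{sec:results}

Restricted to symmetric tail-regular signals with $\alpha\geq1$, the following statement is Theorem~1 of BHJ.

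\begin{theorem}\label{thm:main}
Let signals have thin tails, and fix any disclosure policy and transfer scheme. Then either learning is inefficient, or
\[
\limsup_{t\to\infty}|\tau_t(\nu_t)|=1\quad\text{almost surely.}
\]
\end{theorem}

The proof shows in addition that large offers must be made for the \emph{incorrect} action. Under efficient learning, $\liminf_t\tau_t(\nu_t)=-1$ almost surely in state $h$, and $\limsup_t\tau_t(\nu_t)=1$ almost surely in state $\ell$.

The second alternative in the theorem makes $\sum_t|\tau_t(\nu_t)|$ almost surely infinite, which gives the following.

\begin{corollary}\label{cor:budget}
If signals have thin tails, no intervention with a finite budget makes learning efficient. In particular, no disclosure policy does so on its own.
\end{corollary}

BHJ conjecture that their theorem holds whenever both tails are at most as thick as those of some symmetric tail-regular distribution with $\alpha\geq1$. This is condition \eqref{eq:thin}, so Theorem~\ref{thm:main} confirms the conjecture. Gaussian signals with a common variance are an example that is not tail-regular. Their log-likelihood ratio is normal in each state, so $1/q_t$ and $1/(1-q_t)$ have finite means, and Markov's inequality gives \eqref{eq:thin}.

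\section{Analysis}\label{sec:analysis}

We state two lemmas and explain how they yield Theorem~\ref{thm:main}. Thin tails are assumed throughout. The Appendix contains the complete proofs.

\subsection{Agent's Mistake Probability}
In the high state, $1-\nu_t$ is the doubt that the planner's message leaves. The first lemma says that an agent who rarely errs must be left with little doubt.

\begin{lemma}\label{lem:mistake}
Let $\delta=\frac12\EE_h[1-q_1]>0$. For every $t$,
\[
\PP[a_t\neq\theta]\geq\delta\,\EE_h[1-\nu_t].
\]
\end{lemma}

\subsection{Signals from the Other State}
Condition on the high state. Enlarge the probability space so that, under $\PP_h$, it also carries an i.i.d.\ sequence $r=(r_t)_t$ with distribution $F_\ell$, independent of $(u,q)$. These extra signals have no effect on the messages $\nu_t$ or the actions $a_t$. The second lemma says that under efficient learning, high-state messages eventually overwhelm even low-state signals.

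\begin{lemma}\label{lem:overwhelm}
If learning is efficient, then $p(\nu_t,r_t)\to1$ almost surely under $\PP_h$.
\end{lemma}

To offset the message $\nu_t$, a signal must be of order $1-\nu_t$ or smaller. With thin tails, the probability of such a signal is at most of order $1-\nu_t$, and these quantities are summable by Lemma~\ref{lem:mistake}.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
Suppose that learning is efficient, and take a high-state run in which the subsidies for action $\ell$ stay bounded away from one. After some date $T$, every agent chooses $h$, and by Lemma~\ref{lem:overwhelm} she would also choose $h$ with $r_t$ in place of $q_t$. Signals reach the planner only through actions, so the spliced sequence
\begin{equation}\label{eq:splice}
s^T=(q_1,\ldots,q_T,r_{T+1},r_{T+2},\ldots)
\end{equation}
produces the same herd on $h$. For each fixed $T$, however, the law of $s^T$ has the same null sets as that of a low-state sequence, so $s^T$ almost surely produces a herd on $\ell$. There are only countably many dates $T$, so runs of this kind have probability zero.

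\section{Conclusions}\label{sec:conclusion}

The theorem of BHJ follows from a single comparison: with thin tails, messages precise enough for efficient learning in one state would sustain an incorrect herd in the other, unless dissent is heavily subsidized. The argument also applies when the offer is any measurable function of $u$ and past actions with values in $(-1,1)$. One lets $\nu_t$ be the belief induced by the message and the offer together, and conditions on both in the proof of Lemma~\ref{lem:mistake}.

The linear bound in \eqref{eq:thin} cannot be relaxed to $Cx^\alpha$ with $\alpha<1$. Indeed, by the criterion $\int_0^1dx/F(x)<\infty$ of \citet{RV}, tail-regular signals with such an exponent give efficient learning without a planner. Our theorem does not cover intermediate tails such as $F(x)\sim x\log(1/x)$, which satisfy neither that criterion nor \eqref{eq:thin}. We have also not revisited the second theorem of BHJ, which attains efficiency with an infinite budget and small actual payments.

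\appendix
\section*{Appendix: Omitted Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mistake}}]
Given $(\nu_t,q_t)$, agent $t$ errs with probability $p_t$ or $1-p_t$, and both are at least $p_t(1-p_t)$. Since $p_t=\PP[\theta=h\mid\nu_t,q_t]$,
\[
\PP[a_t\neq\theta]\geq\EE[p_t(1-p_t)]=\EE[\one(\theta=h)(1-p_t)]=\tfrac12\EE_h[1-p_t].
\]
The denominator in \eqref{eq:bayes} is at most one, so $1-p_t\geq(1-q_t)(1-\nu_t)$. The two factors are independent under $\PP_h$, and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:overwhelm}}]
By \eqref{eq:thin}, $F_\ell(x)\leq2F(x)\leq2Cx$ for all $x\geq0$. Since $r_t$ is independent of $\nu_t$, Lemma~\ref{lem:mistake} gives, for every positive integer $k$,
\[
\sum_{t}\PP_h[r_t\leq k(1-\nu_t)]
\leq2Ck\sum_{t}\EE_h[1-\nu_t]
\leq\frac{2Ck}{\delta}\,\EE[W]<\infty.
\]
By the first Borel--Cantelli lemma, applied for each $k$, we have $(1-\nu_t)/r_t\to0$ almost surely. As $r_t<1$, this also gives $\nu_t\to1$. Hence, by \eqref{eq:bayes},
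\[
1-p(\nu_t,r_t)\leq\frac{1-\nu_t}{\nu_tr_t}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Suppose that learning is efficient. The fixed rules \eqref{eq:message} and \eqref{eq:action} recursively turn a value of $u$ and any signal sequence $x\in(0,1)^{\mathbb N}$ into a sequence of actions, which we call the \emph{play} of $(u,x)$. We work under $\PP_h$, and $\nu_t$ and $a_t$ continue to denote the messages and actions generated by $(u,q)$.

The pair $(u,r)$ has the law that $(u,q)$ has in state $\ell$. By efficiency, its play almost surely contains only finitely many actions $h$. Let $s^T$ be the spliced sequence \eqref{eq:splice}. For each fixed $T$, the law of $(u,s^T)$ is absolutely continuous with respect to that of $(u,r)$: by \eqref{eq:density}, it has density $\prod_{t\leq T}x_t/(1-x_t)$. Thus, almost surely,
\begin{enumerate}
\item[(a)] for every $T$, the play of $(u,s^T)$ contains only finitely many actions $h$.
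\end{enumerate}
By efficiency and Lemma~\ref{lem:overwhelm}, it is also almost surely true that
\begin{enumerate}
\item[(b)] $a_t=h$ for all large $t$, and $p(\nu_t,r_t)\to1$.
\end{enumerate}

Fix a realization satisfying (a) and (b), and suppose that $\liminf_t\tau_t(\nu_t)>-1$. By (b), there is a $T$ such that
\[
a_t=h\quad\text{and}\quad p(\nu_t,r_t)>\tfrac12\bigl(1-\tau_t(\nu_t)\bigr)\qquad\text{for all }t>T.
\]
Then $(u,s^T)$ and $(u,q)$ have the same play. Indeed, if the plays agree before date $t$, agent $t$ receives the same message $\nu_t$ and the same offer in both. If $t\leq T$, she also has the same signal and so takes the same action. If $t>T$, she chooses $h$ in both, by the last display. The play of $(u,s^T)$ is therefore eventually $h$, contradicting (a).

Hence $\liminf_t\tau_t(\nu_t)\leq-1$ almost surely in state $h$. Exchanging the names of the states replaces $q_t$, $\nu_t$, and the offer by $1-q_t$, $1-\nu_t$, and the negative of the offer, and it preserves \eqref{eq:thin}. So $\limsup_t\tau_t(\nu_t)\geq1$ almost surely in state $\ell$. Since $|\tau_t(\nu_t)|<1$ almost surely for every $t$, we conclude that $\limsup_t|\tau_t(\nu_t)|=1$ almost surely.
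\end{proof}

\begin{thebibliography}{9}

\bibitem[Arieli et~al.(2025)Arieli, Babichenko, M\"uller, Pourbabaee, and Tamuz]{ABMPT}
I.~Arieli, Y.~Babichenko, S.~M\"uller, F.~Pourbabaee, and O.~Tamuz.
The hazards and benefits of condescension in social learning.
\emph{Theoretical Economics}, 20:27--56, 2025.

\bibitem[Banerjee(1992)]{Banerjee}
A.~V. Banerjee.
A simple model of herd behavior.
\emph{Quarterly Journal of Economics}, 107:797--817, 1992.

\bibitem[Bikhchandani et~al.(1992)Bikhchandani, Hirshleifer, and Welch]{BHW}
S.~Bikhchandani, D.~Hirshleifer, and I.~Welch.
A theory of fads, fashion, custom, and cultural change as informational cascades.
\emph{Journal of Political Economy}, 100:992--1026, 1992.

\bibitem[Brandl et~al.(2026)Brandl, Huang, and Jain]{BHJ}
F.~Brandl, W.~Huang, and A.~Jain.
On the inefficiency of social learning.
arXiv:2602.08812, version dated October 6, 2026.

\bibitem[Drakopoulos et~al.(2013)Drakopoulos, Ozdaglar, and Tsitsiklis]{DOT}
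K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis.
On learning with finite memory.
\emph{IEEE Transactions on Information Theory}, 59:6859--6872, 2013.

\bibitem[Hann-Caruthers et~al.(2018)Hann-Caruthers, Martynov, and Tamuz]{HMT}
W.~Hann-Caruthers, V.~V. Martynov, and O.~Tamuz.
The speed of sequential asymptotic learning.
\emph{Journal of Economic Theory}, 173:383--409, 2018.

\bibitem[Lai and Robbins(1985)]{LR}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem[Rosenberg and Vieille(2019)]{RV}
D.~Rosenberg and N.~Vieille.
On the efficiency of social learning.
\emph{Econometrica}, 87:2141--2168, 2019.

\bibitem[Smith and S{\o}rensen(2000)]{SS}
L.~Smith and P.~S{\o}rensen.
Pathological outcomes of observational learning.
\emph{Econometrica}, 68:371--398, 2000.

\end{thebibliography}

\end{document}
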